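# A Short Proof of Superlinear Convergence for a Trust Region PSB Method Without Extra Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khalfan, Byrd, and Schnabel [1998] proposed a trust region PSB method that uses no new gradient to update the Hessian approximation at a rejected trial point. Their proof of q-superlinear convergence passes through six lemmas and two theorems of Powell [1975]. We give a short, self-contained proof based on a single nonincreasing quantity. The assumptions are theirs: the iterates converge to a point near which the Hessian is positive definite and Lipschitz continuous, the steps satisfy a Cauchy decrease condition, and steps interior to the trust region are quasi-Newton steps. We take the factor $\eta_4$ that limits the radius after an unsuccessful step to be less than one. Their list of parameters also admits $\eta_4=1$, but we show by example that the theorem can then fail.

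## 1. Introduction

Trust region quasi-Newton methods for the problem

$$\text{minimize } f(x),\qquad x\in R^n,$$

can converge superlinearly even when the steps are not linearly independent and the Hessian approximations are indefinite. Powell [1975] proved this for a method that makes the Powell symmetric Broyden (PSB) update at every trial point. Khalfan, Byrd, and Schnabel [1998] showed that at rejected points it is enough to interpolate the function value, which saves a gradient evaluation. The purpose of this paper is to give a simpler proof of their main result, Theorem 2.7.

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\|\cdot\|_F$ for the Frobenius norm. Given an iterate $x_k$, a Hessian approximation $B_k$, and a trial step $s_k$, let $g_k=\nabla f(x_k)$ and

$$\mathrm{ared}_k=f(x_k)-f(x_k+s_k),\qquad \mathrm{pred}_k=-g_k^Ts_k-\tfrac12 s_k^TB_ks_k .$$

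The method, which is their Algorithm 1.2, can be stated as follows.

**Algorithm 1.1: Modified PSB Trust Region Method.**

**Step 0** Fix $0<\eta_1<1\le\eta_2$, $\;0\le\eta_3\le\eta_4<1$, and $\bar\Delta>0$. Take a point $x_1$, a symmetric matrix $B_1$, and a radius $\Delta_1>0$. For $k=1,2,\dots$, repeat Steps 1–4 until a stopping test is met.

**Step 1** Find an approximate minimizer $s_k$ of $g_k^Ts+\frac12s^TB_ks$ with $\|s_k\|\le\Delta_k$.

**Step 2** If $\mathrm{ared}_k>0$, *accept* the step and set $x_{k+1}=x_k+s_k$. Otherwise *reject* it and set $x_{k+1}=x_k$.

**Step 3** If $\mathrm{ared}_k/\mathrm{pred}_k\ge\eta_1$, call the iteration *successful* and pick $\Delta_{k+1}\in[\|s_k\|,\eta_2\|s_k\|]$. Otherwise pick $\Delta_{k+1}\in[\eta_3\|s_k\|,\eta_4\|s_k\|]$. Then replace $\Delta_{k+1}$ by $\min\{\Delta_{k+1},\bar\Delta\}$.

**Step 4** If the step was accepted, let $y_k=\nabla f(x_k+s_k)-g_k$ and make the PSB update

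$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T+s_k(y_k-B_ks_k)^T}{\|s_k\|^2}-\frac{(y_k-B_ks_k)^Ts_k}{\|s_k\|^4}\,s_ks_k^T. \tag{1.1}$$

If it was rejected, make the scalar update

$$B_{k+1}=B_k+\frac{2(\mathrm{pred}_k-\mathrm{ared}_k)}{\|s_k\|^4}\,s_ks_k^T. \tag{1.2}$$

Khalfan, Byrd, and Schnabel describe the radius as being reduced after a failed step, but their Step 0 prints the range $\eta_4\le1$. That range is too wide. Section 3 gives a counterexample to their theorem whenever $\eta_3<\eta_4=1$, and our proof covers every choice with $\eta_4<1$. We make no claim about the one remaining pair, $\eta_3=\eta_4=1$.

The earlier analysis starts from bounded deterioration inequalities in the style of Fletcher [1972] and Broyden, Dennis, and Moré [1973]. These bound $\|B_k\|$ in terms of the sum of the previous step lengths. The main difficulty is that the step lengths are in turn controlled only in terms of $\|B_k\|$. It is resolved by citing Theorem 2 of Powell [1975], which gives $\sum\|s_k\|<\infty$. The deterioration inequalities are then summed a second time, and the rate is obtained from Powell's Theorem 3. The recent study of radius rules by Rieussec and Bastin [2026] also relies on Powell's summability theorem, and it assumes the accuracy of $B_k$ along the steps.

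We use neither of Powell's theorems, and we never sum a series. Instead we combine the Hessian error, the radius, and the function value into one nonincreasing quantity. Its convergence shows at once that $\{B_k\}$ is bounded and that $B_{k+1}-B_k\to0$, and the theorem follows directly.

The ingredients of this combination are known. The view of secant updates as orthogonal projections is that of Dennis and Schnabel [1979]. Bounding a step by the decrease in $\sqrt{f-f(x_*)}$ is the usual finite length estimate (see Absil, Mahony, and Andrews [2005]), and as we recall it, Powell's summability proof rests on an estimate of the same kind. Potential functions that include the radius appear, for example, in Curtis and Scheinberg [2020]. The final passage to the rate follows the pattern of Powell [1975] and Dennis and Moré [1974].

## 2. Convergence of the Method

We consider an infinite run of Algorithm 1.1 under the following assumptions. They are the hypotheses of Theorem 2.7 of Khalfan, Byrd, and Schnabel [1998].

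**Assumptions**

**(A1)** $x_k\to x_*$.

**(A2)** Near $x_*$, the function $f$ has a Lipschitz continuous Hessian, and $\nabla^2f(x_*)$ is positive definite.

**(A3)** For some $\eta>0$ and all $k$, $\;\mathrm{pred}_k\ge\eta\|g_k\|\min\{\|s_k\|,\|g_k\|/\|B_k\|\}$.

**(A4)** If $\|s_k\|<\Delta_k$, then $s_k=-B_k^{-1}g_k$.

We do not assume that $\nabla f(x_*)=0$. Steps 3 and 4 are defined only if $s_k\ne0$ and $\mathrm{pred}_k\neq0$. Hence $\mathrm{pred}_k>0$ by (A3), and every successful step is accepted.

We begin by localizing. Step 3 gives $\Delta_{k+1}\le\eta_4\Delta_k+\eta_2\|x_{k+1}-x_k\|$. The radii are bounded, so (A1) implies $\limsup\Delta_k\le\eta_4\limsup\Delta_k$, that is,

$$\|s_k\|\le\Delta_k\to0. \tag{2.1}$$

By (A2) there are a ball $D$ centered at $x_*$ and positive constants $\mu\le L$ and $\gamma$ such that, for $x,z\in D$,

$$\nabla^2f(x)\succeq\mu I,\qquad \|\nabla^2f(x)\|_F\le L,\qquad \|\nabla^2f(x)-\nabla^2f(z)\|_F\le\gamma\|x-z\|.$$

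After discarding finitely many iterations, we may suppose that $x_k,\,x_k+s_k\in D$ and $\Delta_k\le\bar\Delta$ for all $k$. Define

$$E_k=B_k-\nabla^2f(x_k),\qquad \kappa=\frac{2\gamma}{1-\eta_4},$$

$$w_k=L+\|E_k\|_F+\kappa\Delta_k,\qquad \phi_k=\sqrt{f(x_k)-f(x_*)}.$$

Then $w_k\ge\max\{\|B_k\|,\mu\}$. Since $f(x_k)$ is nonincreasing with limit $f(x_*)$, the sequence $\phi_k$ is well defined and nonincreasing, with limit $0$.

The nonincreasing quantity will be $w_k\exp(c\phi_k)$. We need one fact about the updates and one about the steps. The first says that both updates are orthogonal projections.

**Lemma 2.1** For each $k$ there is a symmetric matrix $G_k$ with $s_k^TG_ks_k=s_k^TB_{k+1}s_k$ such that

$$\|G_k-\nabla^2f(z)\|_F\le\gamma\|s_k\|\quad\text{for all $z$ on the segment }[x_k,x_k+s_k], \tag{2.2}$$

$$\|B_k-G_k\|_F^2=\|B_{k+1}-G_k\|_F^2+\|B_{k+1}-B_k\|_F^2. \tag{2.3}$$

*Proof.* If the step is accepted, take $G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$. Then $G_ks_k=y_k=B_{k+1}s_k$. By (1.1), $B_{k+1}-B_k$ has the form $qs_k^T+s_kq^T$, so its Frobenius inner product with $B_{k+1}-G_k$ is $2q^T(B_{k+1}-G_k)s_k=0$.

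If the step is rejected, take $G_k=\int_0^12(1-t)\nabla^2f(x_k+ts_k)\,dt$. Taylor's formula and (1.2) give

$$s_k^TG_ks_k=2\big(f(x_k+s_k)-f(x_k)-g_k^Ts_k\big)=s_k^TB_{k+1}s_k.$$

Now $B_{k+1}-B_k$ is a multiple of $s_ks_k^T$, so it is again orthogonal to $B_{k+1}-G_k$.

In both cases (2.3) is the Pythagorean theorem, and (2.2) holds because $G_k$ is an average of Hessians on the segment. □

The second fact comes from strong convexity.

**Lemma 2.2** For each $k$, $\|g_k\|\ge\sqrt{2\mu}\,\phi_k$. If $\mathrm{ared}_k\ge-\frac\mu4\|s_k\|^2$, then also

$$\|g_k\|\ge\frac\mu4\|s_k\|\qquad\text{and}\qquad \mathrm{pred}_k\ge\frac{\eta\mu}{4w_k}\|g_k\|\,\|s_k\|. \tag{2.4}$$

*Proof.* For $z\in D$ we have

$$f(x_k)-f(z)\le\|g_k\|\,\|z-x_k\|-\frac\mu2\|z-x_k\|^2\le\frac{\|g_k\|^2}{2\mu}.$$

Taking $z=x_*$ gives the first claim. Taking $z=x_k+s_k$ gives the first inequality in (2.4). The second then follows from (A3), since $w_k\ge\max\{\|B_k\|,\mu\}$. □

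We now come to the main step. An update can increase $\|E_k\|_F$ by at most $2\gamma\|s_k\|$. At an unsuccessful iteration this increase is offset by the decrease in the radius, and at a successful one by the decrease in $\phi_k$.

**Lemma 2.3** There is a constant $c>0$ such that $w_k\exp(c\phi_k)$ is nonincreasing. Consequently $\{w_k\}$ is bounded and $B_{k+1}-B_k\to0$.

*Proof.* Both $x_k$ and $x_{k+1}$ lie on the segment in (2.2). Hence Lemma 2.1 gives

$$\|E_{k+1}\|_F\le\|B_{k+1}-G_k\|_F+\gamma\|s_k\|\le\|B_k-G_k\|_F+\gamma\|s_k\|\le\|E_k\|_F+2\gamma\|s_k\|.$$

If iteration $k$ is unsuccessful, then

$$2\gamma\|s_k\|+\kappa\Delta_{k+1}\le(2\gamma+\kappa\eta_4)\|s_k\|=\kappa\|s_k\|\le\kappa\Delta_k.$$

Thus $w_{k+1}\le w_k$, and also $\phi_{k+1}\le\phi_k$.

If iteration $k$ is successful, then $w_{k+1}\le w_k+(2\gamma+\kappa\eta_2)\|s_k\|$. In this case $\mathrm{ared}_k>0$, so $\phi_k>0$, and Lemma 2.2 gives

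$$2\phi_k(\phi_k-\phi_{k+1})\ge\phi_k^2-\phi_{k+1}^2=\mathrm{ared}_k\ge\eta_1\mathrm{pred}_k\ge\frac{\eta_1\eta\mu\sqrt{2\mu}}{4w_k}\,\phi_k\|s_k\|.$$

Therefore $\|s_k\|$ is at most a constant multiple of $w_k(\phi_k-\phi_{k+1})$. For a constant $c>0$ independent of $k$, it follows that

$$w_{k+1}\le w_k\big(1+c(\phi_k-\phi_{k+1})\big)\le w_k\exp\big(c(\phi_k-\phi_{k+1})\big).$$

This proves the first claim.

The positive sequence $w_k\exp(c\phi_k)$ thus converges. Since $\phi_k\to0$ and $\Delta_k\to0$, both $w_k$ and $\|E_k\|_F$ converge. By (2.1) and (2.2), $\|B_k-G_k\|_F$ and $\|B_{k+1}-G_k\|_F$ have the same finite limit as $\|E_k\|_F$. Now (2.3) gives $B_{k+1}-B_k\to0$. □

It remains to show that the trust region eventually stops restricting the steps. The earlier proof uses a positive lower bound on the radii for this purpose, which (2.1) rules out. We use an induction instead.

**Theorem 2.4** Suppose that Algorithm 1.1, with $\eta_4<1$, generates an infinite sequence satisfying (A1)–(A4). Then $\nabla f(x_*)=0$, and $\{x_k\}$ converges q-superlinearly to $x_*$.

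*Proof.* Let $\epsilon_k=\|B_{k+1}-B_k\|$, which tends to $0$ by Lemma 2.3. By Taylor's theorem and Lemma 2.1,

$$\mathrm{ared}_k-\mathrm{pred}_k=\tfrac12s_k^T(B_k-G_k)s_k+O(\|s_k\|^3)=\tfrac12s_k^T(B_k-B_{k+1})s_k+O(\|s_k\|^3)=o(\|s_k\|^2).$$

Since $\mathrm{pred}_k>0$, we have $\mathrm{ared}_k\ge-\frac\mu4\|s_k\|^2$ for large $k$. Then (2.4) applies and gives $\mathrm{pred}_k\ge\eta\mu^2\|s_k\|^2/(16w_k)$. As $\{w_k\}$ is bounded, $\mathrm{ared}_k/\mathrm{pred}_k\to1$. Hence there is a $K$ such that every iteration $k\ge K$ is successful and satisfies (2.4) and $\epsilon_k<\mu/4$. In particular, $\Delta_{k+1}\ge\|s_k\|$ for $k\ge K$.

Some $k\ge K$ has $\|s_k\|<\Delta_k$. Otherwise $\|s_{k+1}\|=\Delta_{k+1}\ge\|s_k\|>0$ for all $k\ge K$, contrary to (2.1). For any such $k$, (A4) and the secant equation $B_{k+1}s_k=y_k$ give

$$g_{k+1}=g_k+B_{k+1}s_k=(B_{k+1}-B_k)s_k,$$

and so

$$\frac\mu4\|s_{k+1}\|\le\|g_{k+1}\|\le\epsilon_k\|s_k\|<\frac\mu4\Delta_{k+1}. \tag{2.5}$$

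Thus $\|s_{k+1}\|<\Delta_{k+1}$, and by induction (2.5) holds for all large $k$.

It follows that $\nabla f(x_*)=0$. Strong convexity and (2.5) now yield

$$\mu\|x_{k+1}-x_*\|\le\|g_{k+1}\|\le\epsilon_k\big(\|x_{k+1}-x_*\|+\|x_k-x_*\|\big).$$

Therefore $\|x_{k+1}-x_*\|\le\dfrac{\epsilon_k}{\mu-\epsilon_k}\|x_k-x_*\|$ for all large $k$, and $\epsilon_k\to0$. □

## 3. Discussion

The proof in Section 2 is complete as it stands. It uses the update at rejected points only through Lemma 2.1, so it applies equally to Powell's original method, in which (1.1) is used at every iteration. The parameter $\eta_3$ plays no part in it.

A natural question is whether $\eta_4<1$ is needed. It cannot be dropped. If the radius may stay almost constant at unsuccessful iterations, the iterates can circle near a level set while $\|B_k\|$ grows, and this growth makes (A3) easy to satisfy. The steps in the following example meet (A3) and (A4), although they do not solve the subproblem exactly.

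We use the inequality of Meany [1969]: if $u_1,\dots,u_n$ are linearly independent unit vectors in $R^n$, then

$$\|(I-u_nu_n^T)\cdots(I-u_1u_1^T)\|^2\le1-\det(u_1,\dots,u_n)^2. \tag{3.1}$$

**Proposition 3.1** Suppose that Step 0 is changed so that $0\le\eta_3<\eta_4=1$, and let

$$f(x)=\tfrac12\|x\|^2+(\xi_1^2-\xi_2^2)(\xi_3-\xi_1\xi_2),\qquad x=(\xi_1,\xi_2,\xi_3)\in R^3.$$

Then there is a run of the algorithm, starting from a positive definite matrix, that satisfies (A1)–(A4) with $x_*=0$ and has $\|x_{k+1}\|/\|x_k\|\to1$.

*Proof.* Assumption (A2) holds because $f$ is a polynomial and $\nabla^2f(0)=I$. The orthogonal map $Q(\xi_1,\xi_2,\xi_3)=(-\xi_2,\xi_1,-\xi_3)$ leaves $f$ invariant.

We first examine one step within a level set. For small $t>0$, let $v(t)=(t,0,t^4)^T$. The step from $v=v(t)$ to $Qv$ has

$$g=\nabla f(v)=(t+2t^5,\,-t^3,\,t^2+t^4)^T,\qquad s=Qv-v=(-t,\,t,\,-2t^4)^T,\qquad y=Qg-g.$$

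With $a=1-t^2+2t^4$ and $b=t^2/(1+2t^6)$, define the positive definite matrix

$$C=C(t)=\begin{pmatrix}a+2b&0&2t^3b\\0&a&0\\2t^3b&0&1+t^{-2}-b\end{pmatrix}.$$

Direct calculation shows that $y-Cs=2t^3(1,1,0)^T$, which is orthogonal to $s$, and that

$$QCQ^T=C+\frac{(y-Cs)s^T+s(y-Cs)^T}{\|s\|^2},\qquad -g^Ts-\tfrac12s^TCs=t^4. \tag{3.2}$$

Thus the PSB update takes $C$ to $QCQ^T$, and the predicted reduction is $t^4$.

We now let $t$ decrease slowly. Number the iterations from a large index $k_0$, and set

$$t_k=\frac1{\log k},\qquad x_k=Q^kv(t_k),\qquad s_k=x_{k+1}-x_k,\qquad \Delta_k=\|s_k\|,\qquad C_k=Q^kC(t_k)Q^{-k}.$$

Note that $0<t_k-t_{k+1}\le1/k$, and that $k^{-1/2}$ tends to zero faster than every power of $t_k$. Let $B_{k_0}=C_{k_0}$, and generate $B_k$ by (1.1). We claim that $Z_k=B_k-C_k$ satisfies

$$\|Z_k\|\le k^{-1/2}. \tag{3.3}$$

Since (1.1) is affine in $B_k$,

$$Z_{k+1}=P_kZ_kP_k+F_k,\qquad P_k=I-\frac{s_ks_k^T}{\|s_k\|^2},$$

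where $F_k$ is the PSB update of $C_k$ minus $C_{k+1}$. Regard $F_k$ as a function of $t_{k+1}$. By (3.2) it vanishes at $t_{k+1}=t_k$. On $[t_k/2,t_k]$ its derivative is $O(t_k^{-3})$, because $\|C\|=O(t_k^{-2})$, $\|C'\|=O(t_k^{-3})$, $\|y_k\|=O(t_k)$, and $\|s_k\|\ge t_k$. Hence $\|F_k\|=O(t_k^{-3}/k)$, with a constant independent of $k_0$.

Next, $|\det(s,Qs,Q^2s)|=8t^6$ and $\|s\|^2\sim2t^2$. So the squared determinant of the normalized steps $s_k,s_{k+1},s_{k+2}$ is asymptotic to $8t_k^6$. By (3.1), $\|P_{k+2}P_{k+1}P_k\|^2\le1-t_k^6$ for large $k$, and therefore

$$\|Z_{k+3}\|\le(1-t_k^6)\|Z_k\|+O(t_k^{-3}/k).$$

If $k_0$ is large, (3.3) holds at the first three indices because $Z_{k_0}=0$. The last inequality carries it from $k$ to $k+3$, since $t_k^6k^{-1/2}$ dominates both $t_k^{-3}/k$ and $k^{-1/2}-(k+3)^{-1/2}$. This proves the claim.

Finally we check that this is a run of the algorithm when $k_0$ is large. By (3.2) and (3.3),

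$$\mathrm{pred}_k\sim t_k^4,\qquad \|g_k\|\sim t_k,\qquad \|B_k\|\sim t_k^{-2},$$

so (A3) holds with $\eta=\frac12$. Assumption (A4) holds because $\|s_k\|=\Delta_k$.

Since $f(v(t))=\frac12t^2+t^6+\frac12t^8$, we have $0<\mathrm{ared}_k=O(1/k)=o(\mathrm{pred}_k)$. Every step is therefore accepted, and every iteration is unsuccessful. The quantity

$$\|s_k\|^2=t_k^2+t_{k+1}^2+(t_k^4+t_{k+1}^4)^2$$

decreases to $0$ with successive ratios tending to $1$. Hence $\eta_3\|s_k\|\le\Delta_{k+1}\le\min\{\|s_k\|,\bar\Delta\}$, as Step 3 requires. Since $\|x_k\|\sim1/\log k$, we have $x_k\to0$ and $\|x_{k+1}\|/\|x_k\|\to1$. □
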